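# Conditional lower bounds for complex generalized Procrustes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $(\ell_p,\ell_q)$ Procrustes problem with $p\ne2$ for $N\times n$ matrices, where $N>n$ is polynomially bounded and the tolerance is a sufficiently small power of $1/n$. Under the Strong Exponential Time Hypothesis (SETH), the optimal runtime is $(n^2N)^{1\pm o(1)}$ if and only if the data are complex and $q$ is not an even integer. Under the $\forall\exists$ version of SETH, cubic time is needed for $N=2n$ and finite non-even $q$ already at tolerance $n^{-(q+1)}$. This threshold is sharp if the exponent of matrix multiplication is 2.

## 1 Introduction

In a Procrustes problem one is given matrices $A,B\in\mathbb F^{N\times n}$ and has to choose $U$ from a prescribed set so that $AU-B$ is small. For orthogonal $U$ and the Frobenius norm, one matrix product and one polar decomposition suffice [19]. Fankhänel and Benner [7] studied the family

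$$\text{minimize } \|AU-B\|_q\qquad\text{s. t. } U \text{ is an isometry of } \ell_p^n, \tag{1.1}$$

where the norm is taken entrywise and $\mathbb F\in\{\mathbb R,\mathbb C\}$. For $p\ne2$ they reduced (1.1) to $n^2$ minimizations over a single phase, one for each pair of columns, followed by an assignment problem. This costs $\mathcal O(n^2N)$ for real data with $N>n$. For complex data they gave exact methods for $q\in\{2,4,\infty\}$, the last of which costs $\mathcal O(N^3)$ per pair. For the other $q$ they used branch-and-bound and local iterations.

We ask how far these runtimes can be reduced. Treating the pairs separately takes time of order $n^2N$ at least, but the input has only $2nN$ entries. For $N=2n$, the shape tested in [7], and a sufficiently small inverse polynomial tolerance, we obtain the following optimal exponents of $n$.

| | $q$ an even integer | all other $q\in[1,\infty]$ |
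|---|---|---|
| $\mathbb F=\mathbb R$ | below 2.69 | below 2.69 |
| $\mathbb F=\mathbb C$ | below 2.69 | exactly 3, assuming SETH |

The lower bound applies to all randomized algorithms, and its instances have entries of $\mathcal O(\log n)$ bits. It covers the complex cases $q=1,3,5,\infty$ of the experiments in [7]. We also bound the dependence on the tolerance from both sides.

The closest lower bounds known to us are those of Rohatgi [17] for matching point sets without phases. They are at most quadratic in $n$, and so do not exceed the input size when $N>n$. His use of a $\forall\exists$ hypothesis for approximate matchings is the model for Theorem 2.4 (ii). Bringmann and Nusser [6] let an unknown translation select among vectors, and our phases play a similar role. The exceptional behaviour of even exponents is familiar from Rudin's equimeasurability theorem [18] and from the sketching bounds of Li, Wang and Woodruff [15]. Cubic lower bounds have often been based on the all-pairs shortest paths hypothesis. That hypothesis was refuted by Alman and Vassilevska Williams [2], and we do not use it.

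The subcubic entries of the table are routine consequences of fast matrix multiplication and Matoušek's bucketing [16]; compare [12] and [8]. Our algorithm for moderate tolerances combines this bucketing with adaptive piecewise polynomials in the spirit of Birman and Solomyak [4], and with random aliasing as in sparse Fourier transforms [10].

Chapter 2 contains the definitions and the results. The lower bounds are proved in chapter 3 and the upper bounds in chapter 4.

We write $a_{\cdot j}$ for the $j$-th column of $A$ and $i$ for the imaginary unit. Constants may depend on $q$ and on the other fixed parameters, and $\tilde{\mathcal O}$ hides powers of $\log n$. The time for multiplying an $n\times m$ by an $m\times n$ matrix is $\mathrm{MM}(n,m)$, and $\omega<2.38$ is the exponent of square matrix multiplication.

## 2 The $(\ell_p,\ell_q)$ Procrustes problem with a tolerance

Throughout, $p\in[1,\infty]\setminus\{2\}$ and $q\in[1,\infty]$ are fixed, and a finite $q$ is rational. The value $q=\infty$ counts as not even. Unlike [7], we also admit $N\le n$.

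**Definition 2.1.** *For a matrix or vector $X$ let $f(X)=\|X\|_q^q$ if $q<\infty$, and $f(X)=\|X\|_\infty$ if $q=\infty$. Let $r_{p,q}(A,B)$ be the minimum of $f(AU-B)$ over the isometries of $\ell_p^n$, and put $W=f(A)+f(B)$. An isometry $U$ is an **$\varepsilon$-solution** if*
$$f(AU-B)\le r_{p,q}(A,B)+\varepsilon W .$$

*For fixed $\nu,\eta>0$ let $N=2\lceil n^\nu\rceil$ and $\varepsilon=n^{-\eta}$. The **exponent** $\mathcal E=\mathcal E(\mathbb F,q,\nu,\eta)$ is the infimum of all $\theta$ with the following property. For every $C$, some randomized word RAM algorithm with runtime $\mathcal O(n^\theta)$ finds an $\varepsilon$-solution with probability at least $2/3$ whenever the entries are (Gaussian) integers of modulus at most $n^C$.*

Since $r_{p,q}(A,B)=\mathcal O(W)$, our lower bounds also hold for the relative tolerance $f(AU-B)\le(1+\varepsilon)r_{p,q}(A,B)$.

The one-dimensional problems of [7] are
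$$c_{jk}=\min_\xi g_{jk}(\xi),\qquad g_{jk}(\xi)=f\big(e^{i\xi}a_{\cdot j}-b_{\cdot k}\big), \tag{2.1}$$
where $\xi\in[0,2\pi]$ for $\mathbb F=\mathbb C$ and $\xi\in\{0,\pi\}$ for $\mathbb F=\mathbb R$.

**Proposition 2.2** ([14], [7, Lemma 2.5]). *The isometries of $\ell_p^n$ are the products of a unitary diagonal matrix and a permutation matrix. For a fixed permutation $\sigma$, the least value of $f(AU-B)$ is $\sum_j c_{j\sigma(j)}$ if $q<\infty$, and $\max_j c_{j\sigma(j)}$ if $q=\infty$.*

We use two hypotheses, both for randomized algorithms with bounded error.

**Hypothesis 2.3.**

- ***SETH*** [11]. *For every $\delta>0$ there is a clause width for which satisfiability of CNF formulas in $v$ variables cannot be decided in time $\mathcal O(2^{(1-\delta)v})$.*
- ***$\forall\exists$-SETH*** [1]. *For all $\alpha\in(0,1)$ and $\delta>0$ there is a clause width for which the following cannot be decided in time $\mathcal O(2^{(1-\delta)v})$: does every assignment of the first $\lceil\alpha v\rceil$ variables extend to a satisfying assignment?*

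**Theorem 2.4.** *Let $\mathbb F=\mathbb C$, and let $q$ not be an even integer.*

*(i) If $q<\infty$ and $\eta>1$, then SETH implies $\mathcal E\ge2+\min\{\nu,\frac{\eta-1}{q+1}\}$.*

*(ii) If $q<\infty$, then $\forall\exists$-SETH implies $\mathcal E\ge2+\min\{\nu,\frac{\eta}{q+1}\}$.*

*(iii) If $q=\infty$, then SETH implies $\mathcal E\ge2+\min\{\nu,\frac\eta2\}$.*

**Theorem 2.5.** *The following bounds hold unconditionally.*

*(i) $\mathcal E\le2+\nu$ for both fields and all $q$.*

*(ii) If $\nu\ge1$, and $\mathbb F=\mathbb R$ or $q$ is an even integer, then $\mathcal E\le\nu+\frac{1+\omega}2<\nu+1.69$.*

*(iii) Let $\mathbb F=\mathbb C$, $q<\infty$ and $\kappa=\eta/(q+1)$. Then $\mathcal E\le2+\kappa$ for $\nu\le0.15$, and $\mathcal E\le\nu+\frac{1+\omega+\kappa}2$ for $\nu\ge1$.*

Comparing the two theorems gives three sharp statements.

**Corollary 2.6.**

*(a) Assume SETH and $\nu\ge1$. Let $\eta\ge1+\nu(q+1)$ if $q<\infty$, and $\eta\ge2\nu$ if $q=\infty$. Then $\mathcal E=2+\nu$ if and only if $\mathbb F=\mathbb C$ and $q$ is not an even integer.*

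*For (b) and (c) assume $\forall\exists$-SETH, $\mathbb F=\mathbb C$, and that $q$ is finite and not an even integer.*

*(b) For $N=2n$ we have $\mathcal E=3$ whenever $\eta\ge q+1$. If $\omega=2$, then $\mathcal E<3$ whenever $\eta<q+1$.*

*(c) For $\nu\le0.15$ and all $\eta>0$, the optimal runtime is $n^{2\pm o(1)}\min\{N,\varepsilon^{-1/(q+1)}\}$.*

## 3 Lower bounds in the case $\mathbb F=\mathbb C$

The idea is to let a column of $A$, a column of $B$ and the phase between them each choose one part of a truth assignment.

### 3.1 From formulas to bipartite graphs

Let $x_1,\dots,x_n$, $y_1,\dots,y_n$ and $z_1,\dots,z_{K-1}$ be vectors in $\{0,1\}^d$. They define a bipartite graph $H$ with $n+n$ vertices:
$$jk\in H\iff \sum_{h=1}^d x_{jh}\,y_{kh}\,z_{th}=0\ \text{ for some } t. \tag{3.1}$$

We obtain such vectors by the splitting argument of Williams [21]. Fix $\kappa>0$ and a CNF formula of bounded width with $v$ variables and $d=v^{\mathcal O(1)}$ clauses. Divide the variables into three consecutive groups, the first two of size $\lceil v/(2+\kappa)\rceil$. To each assignment of a group attach the indicator vector of the clauses which it does not satisfy. The three groups yield the $x_j$, $y_k$ and $z_t$, and
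$$K=\Theta(n^\kappa),\qquad 2^v=\Theta(n^{2+\kappa}),\qquad d=\tilde{\mathcal O}(1). \tag{3.2}$$

The formula is satisfiable if and only if $H$ has an edge. The $\forall\exists$ question with $\alpha=1/(2+\kappa)$ has a positive answer if and only if no left vertex of $H$ is isolated. Hence the respective hypothesis fails if the graph property can be decided in time $\tilde{\mathcal O}(n^{2+\kappa-\delta})$ with $\delta>0$ independent of the width. Testing a single pair $jk$ takes time $\tilde{\mathcal O}(K)$.

In the rest of this chapter $n$ is large, $\zeta=e^{2\pi i/3}$, and $x_{j0}=y_{k0}=0$.

### 3.2 Prescribing the one-dimensional objective function

Let $q$ be finite and not an even integer. We show that the function in (2.1) can imitate any real trigonometric polynomial up to an additive constant. For a large integer $L$ put
$$\rho=1-1/L,\qquad \varphi(\xi)=|e^{i\xi}-\rho|^q=\sum_{r\in\mathbb Z}\varphi_re^{ir\xi}.$$
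The coefficients are real, and $\varphi_{-r}=\varphi_r$.

**Lemma 3.1.** *For $r>q/2$ all $\varphi_r$ are nonzero and have the same sign, and $|\varphi_{r+1}|\le\rho|\varphi_r|$. There is $c=c(q)>0$ such that for large $L$ we have $|\varphi_L|\ge cL^{-q-1}$, and $|\varphi_r|\ge c$ for $0\le r\le q/2$.*

*Proof.* We have
$$\varphi_r=\frac1{2\pi i}\oint_{|z|=1}(1-\rho z)^{q/2}(1-\rho/z)^{q/2}z^{r-1}\,dz .$$
For $r>q/2$ the contour can be contracted to the two sides of the cut $[0,\rho]$. This gives
$$\varphi_r=-\frac{\sin(\pi q/2)}{\pi}\int_0^\rho x^{r-1-q/2}(1-\rho x)^{q/2}(\rho-x)^{q/2}\,dx. \tag{3.3}$$
The sine does not vanish, so the first assertions follow. For $r=L$ and $x\in[\rho-2/L,\rho-1/L]$, the first factor of the integrand is bounded below by a positive constant, and each of the other two is at least $L^{-q/2}$. This proves the bound for $\varphi_L$.

For fixed $0\le r\le q/2$ and $L\to\infty$, the number $\varphi_r$ tends to the $r$-th Fourier coefficient of $|e^{i\xi}-1|^q$, which is
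$$\frac{(-1)^r\,\Gamma(q+1)}{\Gamma(q/2+r+1)\,\Gamma(q/2-r+1)}\ne0. \qquad\square$$

**Lemma 3.2.** *Let $L$ be large and $0<\tau<1$. There are $\Lambda=\mathcal O(L^{q+1}\log L)$ and $M=\mathcal O(L\log(L/\tau))$ with the following property. For every real trigonometric polynomial $Z$ of degree at most $L$ with $|Z|\le1$, there are weights $w_1,\dots,w_M\in[0,2\Lambda/M]$ such that*
$$\Big|\sum_{m=1}^M w_m\,\varphi\big(\xi-\tfrac{2\pi m}M\big)-\Lambda\varphi_0-Z(\xi)\Big|\le\tau\qquad\text{for all }\xi. \tag{3.4}$$

*Proof.* Write $Z(\xi)=\sum_{|r|\le L}\hat Z_re^{ir\xi}$ and put $w(\xi)=\sum_{|r|\le L}\hat Z_re^{ir\xi}/\varphi_r$. Let $S_rZ$ be the $r$-th partial Fourier sum of $Z$. Summation by parts gives
$$w=\frac{Z}{\varphi_L}+\sum_{r=0}^{L-1}\Big(\frac1{\varphi_r}-\frac1{\varphi_{r+1}}\Big)S_rZ .$$
By Lemma 3.1, the sequence $1/\varphi_r$, $0\le r\le L$, has maximum modulus and total variation $\mathcal O(L^{q+1})$. The bound on the Lebesgue constants gives $|S_rZ|=\mathcal O(\log L)$. Hence $|w|\le\Lambda$ for some $\Lambda=\mathcal O(L^{q+1}\log L)$ independent of $Z$.

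Take $M>2L$ and $w_m=(\Lambda+w(2\pi m/M))/M$. The sum in (3.4) has the Fourier coefficients $\varphi_r\sum_mw_me^{-2\pi irm/M}$. For $|r|<M-L$ they agree with those of $\Lambda\varphi_0+Z$. The remaining ones contribute at most
$$2\Lambda\sum_{|r|\ge M-L}|\varphi_r|=\mathcal O(\Lambda L\rho^{M-L}).$$
This is at most $\tau$ for a suitable $M=\mathcal O(L\log(L/\tau))$. $\square$

### 3.3 The case $q<\infty$

**Proposition 3.3.** *Let $q$ be finite and not an even integer, and let $H$ be given by (3.1) with $K=\Theta(n^\kappa)$ and $d=\tilde{\mathcal O}(1)$. In time $\tilde{\mathcal O}(nK)$ one can construct complex matrices $A,B$ with $n$ columns and $\tilde{\mathcal O}(K)$ rows such that $W=\tilde{\mathcal O}(nK^{q+1})$ and, for some number $C_0$,*
$$\big|c_{jk}-C_0-\mathbf 1[jk\notin H]\big|\le\frac1{8n}\qquad\text{for all } j,k. \tag{3.5}$$
*After a common scaling, the entries are Gaussian integers of modulus at most $n^{C(q,\kappa)}$.*

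*Proof.* Cut the circle into $3K$ consecutive equal arcs $I_0,\dots,I_{3K-1}$. Let $F_0$ be $0$ on $I_1,\dots,I_{K-1}$ and $1$ elsewhere. For $1\le h\le d$, let $F_h$ be $z_{th}$ on $I_{2K+t}$ for $1\le t<K$, and $0$ elsewhere. Put
$$F_{jk}(\xi)=\sum_{h=0}^dF_h\Big(\xi+\frac{2\pi}3(x_{jh}+y_{kh})\Big).$$
On $I_t$ with $1\le t<K$, this function equals $\sum_{h\ge1} x_{jh}y_{kh}z_{th}$. It equals $1$ on $I_0$ and is at least $1$ on the other arcs. Therefore $\min F_{jk}=\mathbf 1[jk\notin H]$.

Next we smooth the step functions. Put $\tau=1/(32n(d+1))$. Let $J$ be the probability density on the circle proportional to
$$\Big(\frac{\sin 3K\xi}{6K\sin(\xi/2)}\Big)^{2s}.$$
This expression is a nonnegative trigonometric polynomial of degree at most $L=6Ks$ with value $1$ at $0$, so its mean is at least $1/(2L+1)$. It is at most $4^{-s}$ for $\pi/(3K)\le|\xi|\le\pi$. For a suitable $s=\mathcal O(\log n)$, the mass of $J$ on that set is therefore at most $\tau$. Evaluating at the midpoint of an arc on which $F_{jk}$ is minimal, we get
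$$\min F_{jk}\le\min(J*F_{jk})\le\min F_{jk}+(d+1)\tau. \tag{3.6}$$

Apply Lemma 3.2 to each $J*F_h$ and call the weights $w_{hm}$. The rows of $A$ and $B$ are indexed by the pairs $(h,m)$ with $0\le h\le d$ and $1\le m\le M$:
$$a_{(h,m),j}=w_{hm}^{1/q}\,\zeta^{x_{jh}},\qquad b_{(h,m),k}=\rho\,w_{hm}^{1/q}\,e^{2\pi im/M}\,\zeta^{-y_{kh}} .$$
Then
$$g_{jk}(\xi)=\sum_{h,m}w_{hm}\,\varphi\Big(\xi+\frac{2\pi}3(x_{jh}+y_{kh})-\frac{2\pi m}M\Big).$$
By (3.4), this differs from $C_0+J*F_{jk}$ by at most $(d+1)\tau$, where $C_0=(d+1)\Lambda\varphi_0$. Together with (3.6) we obtain (3.5) with $1/(16n)$ on the right. There are $(d+1)M=\tilde{\mathcal O}(K)$ rows, and $W\le4n(d+1)\Lambda=\tilde{\mathcal O}(nK^{q+1})$.

All these quantities are polynomially bounded. Rounding the entries to multiples of a small power of $1/n$ thus changes each $g_{jk}$ by less than $1/(16n)$. The Fourier coefficients of $F_h$, $J$ and $\varphi$, and then the weights, are obtained to the required $\mathcal O(\log n)$ bits by fast Fourier transforms of length $\tilde{\mathcal O}(K)$. For $\varphi$ this uses the geometric decay in Lemma 3.1. $\square$

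If $\kappa<\nu$, we fill up to $N$ rows with zero rows, which need not be stored. By (3.5) and Proposition 2.2, a permutation containing $e$ edges of $H$ has optimal residual within $1/8$ of $n(C_0+1)-e$. Let $e_{\max}$ be the size of a maximum matching of $H$. Every matching extends to a permutation, so the permutation of any $\varepsilon$-solution satisfies
$$e\ge e_{\max}-\varepsilon W-\tfrac14,\qquad\text{where }\ \varepsilon W=\tilde{\mathcal O}\big(n^{1+\kappa(q+1)-\eta}\big). \tag{3.7}$$
The edges of $H$ in a given permutation can be listed in time $\tilde{\mathcal O}(nK)$.

*Proof of Theorem 2.4 (i).* Let $0<\kappa<\min\{\nu,(\eta-1)/(q+1)\}$, and suppose that an algorithm has runtime $\mathcal O(n^\theta)$ with $\theta<2+\kappa$. In (3.7) we have $\varepsilon W\to0$. Hence the returned permutation contains an edge if and only if $H$ has one. We decide this in total time $\tilde{\mathcal O}(n^\theta+n^{1+\kappa})$, contrary to SETH. $\square$

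*Proof of Theorem 2.4 (ii).* Let $0<\kappa<\min\{\nu,\eta/(q+1)\}$, and suppose again that $\theta<2+\kappa$ is achieved. Choose
$$0<\gamma<\min\{1,\ \eta-\kappa(q+1),\ 2+\kappa-\theta\}.$$
By (3.7), the algorithm finds a matching with at least $e_{\max}-n^{1-\gamma}$ edges. Taking the best of $\mathcal O(\log n)$ runs reduces the failure probability to $n^{-2}$.

We decide whether $H$ has an isolated left vertex by deleting left vertices for which a neighbour has been found. Deletion preserves the form (3.1): we use one extra coordinate, in which all $y_k$, all $z_t$ and exactly the deleted $x_j$ are $1$.

In the first stage we compute an approximate matching of the remaining graph. If it has at least $n^{1-\gamma}$ edges, we delete their left ends and repeat. After at most $n^\gamma+1$ rounds it has fewer edges. Then every matching of the remaining graph has at most $2n^{1-\gamma}$ edges.

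In the second stage we take a remaining left vertex $j$ and search exhaustively for a neighbour $k$. If there is none, $j$ is isolated and we stop. Otherwise we delete all neighbours of $k$, and we repeat until no left vertex remains. Each round costs $\tilde{\mathcal O}(nK)$. The pairs $jk$ found in this stage form a matching, so there are at most $2n^{1-\gamma}+1$ rounds.

The total time is $\tilde{\mathcal O}(n^{\gamma+\theta}+n^{\gamma+1+\kappa}+n^{2+\kappa-\gamma})$. All three exponents are below $2+\kappa$, contrary to $\forall\exists$-SETH. $\square$

### 3.4 The case $q=\infty$

*Proof of Theorem 2.4 (iii).* Let $0<\kappa<\min\{\nu,\eta/2\}$. We first enlarge $H$. Append a coordinate which is $0$ in all $x_j,y_k$ and $1$ in all $z_t$. Then add $n-1$ copies of the unit vector of this coordinate to the $x_j$, and also to the $y_k$. Each new vertex is adjacent to all old vertices of the other side and to no new vertex. The enlarged graph $H'$ therefore has a perfect matching if and only if $H$ has an edge.

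Put $\xi_m=\pi m/(3K)$ for $m\in\mathbb Z/6K\mathbb Z$. We use the following rows $(h,m)$:

- for $h=0$, all $m\notin\{2,4,\dots,2K-2\}$;
- for $h\ge1$, all $m=4K+2t$ with $z_{th}=1$.

These are $\tilde{\mathcal O}(K)$ rows. Their entries are
$$a_{(h,m),j}=\zeta^{x_{jh}},\qquad b_{(h,m),k}=-e^{i\xi_m}\zeta^{-y_{kh}}.$$

Call $\xi_{m-2K(x_{jh}+y_{kh})}$ the peak of row $(h,m)$ for the pair $jk$. The residual of this row has modulus $2\cos(\Delta/2)$, where $\Delta\in[0,\pi]$ is the distance on the circle from $\xi$ to the peak. Thus $g_{jk}$ is minimal at a point farthest from all peaks.

Every grid point other than $\xi_2,\xi_4,\dots,\xi_{2K-2}$ is a peak. The point $\xi_{2t}$ is a peak if and only if $x_{jh}=y_{kh}=z_{th}=1$ for some $h\ge1$. Consequently
$$c_{jk}=\begin{cases}2\cos\frac{\pi}{6K},& jk\in H',\\[2pt] 2\cos\frac{\pi}{12K},& jk\notin H'.\end{cases}$$

The two values differ by $\Theta(K^{-2})$, whereas $W=2$ and $\varepsilon=o(K^{-2})$. This gap survives rounding to $\mathcal O(\log n)$ bits. Hence the permutation of an $\varepsilon$-solution is a perfect matching of $H'$ whenever one exists, and this can be checked in time $\tilde{\mathcal O}(nK)$. A runtime exponent below $2+\kappa$ would contradict SETH. $\square$

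## 4 Algorithms for the upper bounds

All computations in this chapter use numbers with $\tilde{\mathcal O}(1)$ bits. Assignment problems with polynomially bounded integer costs can be solved in randomized time $\tilde{\mathcal O}(n^2)$ [5]. By bisection the same holds for bottleneck assignment problems. We may round costs to multiples of $\varepsilon W/n$, so only the problems (2.1) remain to be solved.

For $q<\infty$ put $W_{jk}=f(a_{\cdot j})+f(b_{\cdot k})$. These numbers sum to $W$ along every permutation. It therefore suffices to solve (2.1) with error $\tilde{\mathcal O}(\varepsilon W_{jk})$, because the logarithmic factors can be absorbed by decreasing $\varepsilon$.

After a negligible perturbation no entry is zero. Write $a_{lj}=e^{s_{lj}+i\alpha_{lj}}$ and $b_{lk}=e^{t_{lk}+i\beta_{lk}}$ with angles in $[0,2\pi)$. For $q<\infty$ we then have
$$g_{jk}(\xi)=\sum_{l=1}^N w_l\,\Phi(s_{lj}-t_{lk},\ \xi+\alpha_{lj}-\beta_{lk}),\qquad \Phi(u,\xi)=\big|1-e^{-|u|+i\xi}\big|^q, \tag{4.1}$$
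where $w_l=w_l^{(jk)}=\max\{|a_{lj}|,|b_{lk}|\}^q$. Note that $\sum_l w_l\le W_{jk}$. Let $\tau$ be a sufficiently small fixed power of $1/n$.

### 4.1 The one-dimensional problems in nearly linear time

The following graded approximation is standard in fast summation methods [9].

**Lemma 4.1.** *In time $\tilde{\mathcal O}(1)$ one can construct $\tilde\Phi$ with $|\tilde\Phi-\Phi|=\mathcal O(\tau)$ on $\mathbb R\times[-6\pi,6\pi]$ which is a polynomial of degree $\mathcal O(\log n)$ on each cell of a product grid. The grid has $\mathcal O(\log n)$ intervals in each direction, and $u=0$ is a grid line.*

*Proof.* For $|u|\ge\log(1/\tau)$ take $\tilde\Phi=1$. Grade the rest of the grid towards $u=0$ and towards $\xi\in2\pi\mathbb Z$, so that an interval at distance $\Delta$ from these values has length at most $c\min\{1,\max\{\Delta,\tau\}\}$. Here $c$ is a small constant.

On cells within distance $\tau$ of a zero of $\Phi$ take $\tilde\Phi=0$. On any other cell with $u\ge0$,
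$$\Phi=(1-e^{-u+i\xi})^{q/2}(1-e^{-u-i\xi})^{q/2} \tag{4.2}$$
extends to a bounded holomorphic function on a concentric polydisc whose radius is twice the diameter of the cell. Its Taylor polynomials thus converge geometrically on the cell. The case $u\le0$ is symmetric. $\square$

*Proof of Theorem 2.5 (i).* For real data we evaluate both signs directly. Let $\mathbb F=\mathbb C$ and $q<\infty$. Replacing $\Phi$ by $\tilde\Phi$ in (4.1) gives a piecewise polynomial with $\tilde{\mathcal O}(N)$ breakpoints. We sort them and update the coefficients from each piece to the next. Each piece has degree $\mathcal O(\log n)$ and is minimized to the required accuracy in time $\tilde{\mathcal O}(1)$.

For $q=\infty$, an inequality $|e^{i\xi}a_{lj}-b_{lk}|\le r$ describes an arc. Sorting the endpoints decides whether the $N$ arcs have a common point. Bisection on $r$ solves (2.1) in time $\tilde{\mathcal O}(N)$. $\square$

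### 4.2 The cases $\mathbb F=\mathbb R$ and even $q$

**Lemma 4.2.** *Let $q<\infty$ and $1\le S\le n$. In time $\tilde{\mathcal O}(n^2N/S)$ one can list sets $I_{jk}\subseteq\{1,\dots,N\}$ of total size $\tilde{\mathcal O}(n^2N/S)$ with the following property. Let $\lambda\in\mathbb R$, and let $Q$ be a polynomial of degree $\mathcal O(\log n)$ on each $u$-interval of Lemma 4.1. Then the $n^2$ sums*
$$\sum_{l\notin I_{jk}}w_l\,e^{i\lambda(\alpha_{lj}-\beta_{lk})}\,Q(s_{lj}-t_{lk}) \tag{4.3}$$
*can be computed in total time $\tilde{\mathcal O}(\mathrm{MM}(n,SN))$.*

*Proof.* As in [16], for each $l$ we sort the $s_{lj}$ and cut them into $S$ consecutive buckets of size $\mathcal O(n/S)$. Put $l\in I_{jk}$ if the numbers $s_{lj'}-t_{lk}$, with $j'$ in the bucket of $j$, do not all lie in one $u$-interval. For fixed $l$ and $k$ this happens for $\mathcal O(\log n)$ buckets, which are found by binary search.

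On every other bucket, $Q$ is a single polynomial, and $w_l$ equals $|a_{lj}|^q$ throughout or $|b_{lk}|^q$ throughout. The summand is then a linear combination of the $\mathcal O(\log n)$ quantities $e^{i\lambda\alpha_{lj}}s_{lj}^r$ and $|a_{lj}|^qe^{i\lambda\alpha_{lj}}s_{lj}^r$. The coefficients depend only on $l$, the bucket and $k$. Hence (4.3) is a matrix product of inner dimension $\tilde{\mathcal O}(SN)$. $\square$

*Proof of Theorem 2.5 (ii).* Let $\mathbb F=\mathbb R$ and $q<\infty$. All angles are multiples of $\pi$, and for such $\xi$
$$\Phi(u,\xi)=\frac{\Phi(u,0)+\Phi(u,\pi)}2+e^{i\xi}\,\frac{\Phi(u,0)-\Phi(u,\pi)}2 .$$
We use Lemma 4.2 with $\lambda=0,1$ and add the terms in $I_{jk}$ directly. Since $N\ge n$, we have $\mathrm{MM}(n,SN)\le SNn^{\omega-1+o(1)}$. The choice $S\approx n^{(3-\omega)/2}$ gives the claim.

For $\mathbb F=\mathbb R$ and $q=\infty$ we bisect on a threshold $r$ common to all pairs. The same bucketing counts, for both signs and all $j,k$, the rows with $|\pm a_{lj}-b_{lk}|>r$. We then look for a perfect matching among the pairs for which one of the counts is zero.

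For even $q$, expand $(e^{i\xi}a-b)^{q/2}(e^{-i\xi}\bar a-\bar b)^{q/2}$. This shows that $g_{jk}$ is a trigonometric polynomial of degree $q/2$ whose coefficients are given by $\mathcal O(1)$ matrix products of inner dimension $N$. Each $g_{jk}$ is minimized in time $\tilde{\mathcal O}(1)$. $\square$

### 4.3 The case $\mathbb F=\mathbb C$ with a moderate tolerance

Let $q<\infty$, and let $K$ be a power of two with $K=\Theta(\varepsilon^{-1/(q+1)})$. Uniform approximation of $g_{jk}$ by a trigonometric polynomial can require degree of order $\varepsilon^{-1/q}$. We show that $\tilde{\mathcal O}(K)$ suitably randomized frequencies suffice.

Put $m=\lceil q\rceil+2$. Fix a piecewise polynomial $\chi\in C^m(\mathbb R)$ which is $1$ on $[-4\pi,4\pi]$ and vanishes outside $[-6\pi,6\pi]$. For a pair $jk$ define
$$G(\xi)=\sum_{l\notin I_{jk}}w_l\,\psi_l(\xi+\alpha_{lj}-\beta_{lk}),\qquad \psi_l=\chi\cdot\Phi(s_{lj}-t_{lk},\cdot\,).$$
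The function $G$ is supported in $[-8\pi,8\pi]$. On $[0,2\pi]$ it equals the part of (4.1) with $l\notin I_{jk}$.

Let $\hat G(\lambda)=\int G(\xi)e^{-i\lambda\xi}d\xi$. Up to an error $\mathcal O(\tau W_{jk})$, this is the sum (4.3) with $Q(u)=\int\chi(\xi)\tilde\Phi(u,\xi)e^{-i\lambda\xi}d\xi$. The coefficients of $Q$ are elementary integrals. So one frequency costs $\tilde{\mathcal O}(\mathrm{MM}(n,SN))$ for all pairs together.

The function $|z|^q$ is homogeneous and smooth away from $0$, and $|1-e^{-|u|+i\xi}|\ge c\operatorname{dist}(\xi,2\pi\mathbb Z)$. This gives two bounds, uniform in $l$:

- **(S1)** On an interval of length $h=\mathcal O(1)$, $\psi_l$ is within $\mathcal O(h^q)$ of a polynomial of degree less than $q$.
- **(S2)** $|\psi_l^{(m)}(\xi)|=\mathcal O\big(\operatorname{dist}(\xi,2\pi\mathbb Z)^{q-m}\big)$.

**Lemma 4.3.** *There is a random set of $\tilde{\mathcal O}(K)$ frequencies, independent of $j$ and $k$, such that the values of $\hat G$ on this set determine a function $\tilde G$ with*
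$$\mathbb E\,|\tilde G(\xi)-G(\xi)|=\mathcal O(\varepsilon W_{jk})\qquad\text{for each }\xi\in[0,2\pi].$$
*The function $\tilde G$ can be evaluated at any $\tilde{\mathcal O}(K)$ points in time $\tilde{\mathcal O}(K)$.*

*Proof.* By (S1) and (S2), the $m$-th difference of $\psi_l$ with step $h\le1$ is
$$\mathcal O\big(\min\{h^q,\ h^m\operatorname{dist}(\xi,2\pi\mathbb Z)^{q-m}\}\big).$$
Its $L^\infty$ norm is thus $\mathcal O(h^q)$, and its $L^1$ norm is $\mathcal O(h^{q+1})$.

Let $V_R$ be the de la Vallée Poussin operator. Its Fourier multiplier is $1$ on $[-R,R]$, vanishes outside $[-2R,2R]$ and is linear in between. By Jackson's theorem [20, chapter 5], the norm of $G-V_RG$ in $L^1$ or $L^\infty$ is at most a constant times the largest norm of an $m$-th difference of $G$ with step at most $1/R$. Hence
$$\|G-V_RG\|_{L^\infty}=\mathcal O(W_{jk}R^{-q}),\qquad\|G-V_RG\|_{L^1}=\mathcal O(W_{jk}R^{-q-1}). \tag{4.4}$$

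Let $R$ run through $K,2K,4K,\dots$ up to the first value exceeding $\varepsilon^{-1/q}$. Put $G_K=V_KG$, and $G_R=V_RG-V_{R/2}G$ for $R>K$. Then $\sum_RG_R$ is uniformly within $\mathcal O(\varepsilon W_{jk})$ of $G$. With $T_R=20\pi K/R$ and $\xi\in[0,2\pi]$, (4.4) gives
$$\int_{|y|\ge T_R}|G_R(\xi+y)|\,dy=\mathcal O(W_{jk}R^{-q-1}). \tag{4.5}$$
For $R=K$ we use here that $G(\xi+y)=0$ for $|y|\ge20\pi$.

For each $R$ draw a period $T$ uniformly from $[T_R,2T_R]$. The function $G_R$ is band-limited and decays like $\xi^{-2}$, so Poisson's formula applies:
$$\tilde G_R(\xi):=\frac1T\sum_{r\in\mathbb Z}\hat G_R\Big(\frac{2\pi r}T\Big)e^{2\pi ir\xi/T}=\sum_{s\in\mathbb Z}G_R(\xi+sT).$$
Only terms with $|r|=\mathcal O(K)$ occur on the left, and $\hat G_R$ is a known multiple of $\hat G$.

We substitute $y=sT$ and use $\sum_{x/2\le s\le x}1/s\le2$, the sum being empty for $x<1$. With (4.5) we get
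$$\mathbb E\sum_{s\ne0}|G_R(\xi+sT)|\le\frac2{T_R}\int_{|y|\ge T_R}|G_R(\xi+y)|\,dy=\mathcal O(W_{jk}R^{-q}/K).$$
The sum over $R$ is $\mathcal O(W_{jk}K^{-q-1})$, so $\tilde G=\sum_R\tilde G_R$ has the required accuracy.

To evaluate $\tilde G_R$, compute its first $\mathcal O(\log n)$ derivatives on a grid of $\mathcal O(K)$ points by fast Fourier transforms, and use Taylor's formula at the nearest grid point. $\square$

It remains to choose the points at which $G$ is evaluated.

**Lemma 4.4.** *After preprocessing in time $\tilde{\mathcal O}(nN)$, one can find for each pair $jk$, in time $\tilde{\mathcal O}(K)$, a random partition of $[0,2\pi]$ into $\tilde{\mathcal O}(K)$ intervals with the following property. With probability at least $1-n^{-3}$, on each interval $G$ is within $\mathcal O(\varepsilon W_{jk})$ of a polynomial of degree $\mathcal O(\log n)$.*

*Proof.* Place the mass $|a_{lj}|^q+|b_{lk}|^q$ at the angle $\beta_{lk}-\alpha_{lj}\bmod2\pi$. Using prefix sums of the columns, draw $\mathcal O(K\log n)$ rows with probabilities proportional to these masses. Cut $[0,2\pi]$ at their angles and at the multiples of $2\pi/K$.

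There are $\mathcal O(N^2)$ sets of consecutive angles. By a union bound, with the stated probability the sample meets each such set whose mass exceeds $W_{jk}/K$. Then every open gap between cuts has mass at most $W_{jk}/K$.

Divide each gap into two end pieces of length at most $\varepsilon$ and $\mathcal O(\log n)$ inner pieces, each at least twice its own length away from the ends of the gap. On an end piece a constant suffices, because $G$ is $\mathcal O(W_{jk})$-Lipschitz.

On an inner piece, apply (S1) to the terms whose angles lie in the gap. Their total error is $\mathcal O(K^{-q}\cdot W_{jk}/K)$. By (4.2), every other term extends holomorphically, with bound $\mathcal O(w_l)$, to a concentric disc whose radius is the length of the piece. Its Taylor polynomial of degree $\mathcal O(\log n)$ therefore has error $\mathcal O(\varepsilon w_l)$. $\square$

**Algorithm 4.5.**

*Input:* $A,B\in\mathbb C^{N\times n}$, a tolerance $\varepsilon$, a number of buckets $S$.
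*Output:* An $\tilde{\mathcal O}(\varepsilon)$-solution, with probability $1-o(1)$.

1. Compute the sets $I_{jk}$ of Lemma 4.2.
2. Draw $\mathcal O(\log n)$ independent frequency sets as in Lemma 4.3. Compute $\hat G$ at these frequencies for all pairs by Lemma 4.2.
3. For each pair, draw the partition of Lemma 4.4. Estimate $G$ at $\mathcal O(\log n)$ Chebyshev nodes of each interval by the median of the values $\Re\tilde G$, and interpolate.
4. Add the terms with $l\in I_{jk}$, using $\tilde\Phi$. Minimize the resulting piecewise polynomial as in section 4.1.
5. Solve the assignment problem, and return the permutation with its phases.

*Proof of Theorem 2.5 (iii).* The nodes are independent of the frequencies. By Markov's inequality, each copy of $\tilde G$ has error $\mathcal O(\varepsilon W_{jk})$ at a given node with probability at least $3/4$. By Chernoff's bound and a union bound, all medians have this accuracy with probability $1-o(1)$. The errors $\mathcal O(\tau W_{jk})$ in $\hat G$ are amplified only polynomially, and are negligible by the choice of $\tau$.

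Chebyshev interpolation has a logarithmic Lebesgue constant. By Lemma 4.4, the function minimized in step 4 is therefore uniformly within $\tilde{\mathcal O}(\varepsilon W_{jk})$ of $g_{jk}$. This proves correctness.

Steps 3 and 4 cost $\tilde{\mathcal O}(K+|I_{jk}|)$ for each pair. The total runtime is
$$\tilde{\mathcal O}\big(K\cdot\mathrm{MM}(n,SN)+n^2N/S\big),\qquad K=\Theta(n^\kappa).$$
For $\nu\le0.15$ take $S=N$ and use $\mathrm{MM}(n,n^{0.3})=n^{2+o(1)}$ [13]. For $\nu\ge1$ and $\kappa\le3-\omega$ take $S\approx n^{(3-\omega-\kappa)/2}$. For $\nu\ge1$ and $\kappa>3-\omega$ the claim follows from part (i). $\square$

## 5 Conclusions

Consider complex data with $N>n$, an exponent $q$ which is not even, and a sufficiently small inverse polynomial tolerance. Under SETH, the decomposition of [7] into $n^2$ separate problems is then optimal up to a factor $n^{o(1)}$, provided that each problem is solved as in section 4.1. For real data or even $q$, treating the pairs together saves a power of $n$. For finite $q$ and complex data, the dividing line is the factor $\sin(\pi q/2)$ in (3.3).

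Three questions remain open. The exact exponent for $N>n$ and moderate tolerances is not determined. We have no matching dependence on the tolerance for $q=\infty$. We also do not know whether Theorem 2.4 (ii) follows from SETH alone. The case $p=2$, for which see for example [3], is not treated here.

## Bibliography

[1] Abboud, A.; Bringmann, K.; Hermelin, D.; Shabtay, D.: Scheduling lower bounds via AND subset sum, J. Comput. Syst. Sci. 127 (2022).

[2] Alman, J.; Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783 (2026).

[3] Amir, T.; Kovalsky, S.; Dym, N.: Symmetrized robust Procrustes: constant-factor approximation and exact recovery, arXiv:2207.08592 (2022).

[4] Birman, M. Sh.; Solomyak, M. Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sbornik 73 (1967).

[5] van den Brand, J.; Lee, Y. T.; Nanongkai, D.; Peng, R.; Saranurak, T.; Sidford, A.; Song, Z.; Wang, D.: Bipartite matching in nearly-linear time on moderately dense graphs, Proc. FOCS (2020).

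[6] Bringmann, K.; Nusser, A.: Translating Hausdorff is hard: fine-grained lower bounds for Hausdorff distance under translation, Proc. SoCG (2021).

[7] Fankhänel, J.; Benner, P.: Computational solutions of a family of generalized Procrustes problems, Preprint 2014-6, Fakultät für Mathematik, TU Chemnitz (2014).

[8] Gold, O.; Sharir, M.: Dominance product and high-dimensional closest pair under $L_\infty$, arXiv:1605.08107 (2016).

[9] Greengard, L.; Rokhlin, V.: A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987).

[10] Hassanieh, H.; Indyk, P.; Katabi, D.; Price, E.: Nearly optimal sparse Fourier transform, Proc. STOC (2012).

[11] Impagliazzo, R.; Paturi, R.: On the complexity of $k$-SAT, J. Comput. Syst. Sci. 62 (2001).

[12] Indyk, P.; Lewenstein, M.; Lipsky, O.; Porat, E.: Closest pair problems in very high dimensions, Proc. ICALP (2004).

[13] Le Gall, F.: Faster algorithms for rectangular matrix multiplication, Proc. FOCS (2012).

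[14] Li, C.-K.; So, W.: Isometries of $\ell_p$-norm, Amer. Math. Monthly 101 (1994).

[15] Li, Y.; Wang, R.; Woodruff, D. P.: Tight bounds for the subspace sketch problem with applications, SIAM J. Comput. 50 (2021).

[16] Matoušek, J.: Computing dominances in $E^n$, Inform. Process. Lett. 38 (1991).

[17] Rohatgi, D.: Conditional hardness of Earth Mover Distance, Proc. APPROX/RANDOM (2019).

[18] Rudin, W.: $L^p$-isometries and equimeasurability, Indiana Univ. Math. J. 25 (1976).

[19] Schönemann, P. H.: A generalized solution of the orthogonal Procrustes problem, Psychometrika 31 (1966).

[20] Timan, A. F.: Theory of Approximation of Functions of a Real Variable, Pergamon Press (1963).

[21] Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2005).
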